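\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\PREF}{\mathrm{PREF}}
\newcommand{\NAIV}{\mathrm{NAIV}}
\newcommand{\NAF}{\textsc{NAF}}
\newcommand{\KK}{$k\times k$ \textsc{Clique}}
\newcommand{\decproblem}[3]{\par\medskip\noindent
\begin{tabular}{@{\hspace{\parindent}}lp{0.76\textwidth}}
\multicolumn{2}{@{\hspace{\parindent}}l}{#1}\\
\textbf{Input:} & #2\\
\textbf{Question:} & #3
\end{tabular}\par\medskip}

\title{On the recognition of naive-bijective argumentation frameworks:\\ the price of the in-degree}
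\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An argumentation framework is naive-bijective if its naive sets are exactly its preferred extensions.
Elaroussi, Nourine, Radjef and Vilmin recognize this property in time $n^{O(k)}$, for $n$ arguments and in-degree $k$.
We study how far this can be improved.
First, we give an algorithm running in time $2^{O(k)}k^k\,n\log n$.
Next, we show that time $k^{o(k)}n^{O(1)}$ is impossible unless \KK{} can be solved in time $k^{o(k)}$ and \textsc{Max-$h$-SAT} in subexponential time for every $h$.
When the out-degree is also at most $k$, we prove without any hypothesis that recognition and \KK{} have the same optimal exponent $c$ in $k^{ck}$.
For every fixed bound $\ell\geq3$ on the out-degree, recognition is \textsf{coNP}-complete, and it is subexponential in $k$ if and only if 3-SAT is subexponential in the number of variables.
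At last, we show that recognizing admissible-closed or naive-recasting frameworks is \textsf{coNP}-hard already for in-degree $2$.
No result assumes the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

In Dung's model of argumentation \cite{Dun95}, a debate is a directed graph: vertices are arguments and arcs are attacks.
A set of arguments is conflict-free if no attack takes place inside it, and admissible if it also answers every attack it receives.
The maximal sets of these two kinds are the \emph{naive sets} and the \emph{preferred extensions}.
The former can be listed with polynomial delay \cite{JYP88}, whereas listing the latter is hard \cite{DT96}.
It is therefore useful to know when the two families agree.
Elaroussi, Nourine, Radjef and Vilmin \cite{ENRV22} call such frameworks \emph{naive-bijective}.

\begin{example}\label{ex:school}
A town discusses six arguments:
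\begin{itemize}\itemsep-0.2em
\item[] (1) ``the meadow should be protected'' and (2) ``the meadow may be built on'';
\item[] (3) ``the wood should be protected'' and (4) ``the wood may be built on'';
\item[] (5) ``the school belongs on the meadow'' and (6) ``the school belongs in the wood''.
\end{itemize}
Arguments on the same line attack each other, $5$ attacks $1$, and $6$ attacks $3$.
The set $\{1,3\}$ is naive, but it has no answer to $5$.
If moreover $1$ attacks $3$, because only one site can be protected, the framework becomes naive-bijective.
\end{example}

Recognizing naive-bijective frameworks, a problem named \NAF{}, is \textsf{coNP}-complete \cite[Theorem~3.2]{ENRV22}.
However, it can be solved in time $n^{O(k)}$ when each of the $n$ arguments has at most $k$ attackers \cite[Proposition~1]{ENRV22}.
We know of no later improvement, and of no lower bound in terms of $k$.
The same work asks for further tractable cases, both of \NAF{} and of the recognition of admissible-closed frameworks.

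In this paper, we are interested in the limits of this proposition.
We ask how small the dependence on $k$ can be, whether the out-degree can replace the in-degree, and whether a small in-degree helps for the other two classes studied in \cite{ENRV22}.

Questions of the first kind used to be settled under the Exponential Time Hypothesis (ETH).
A refutation of ETH was announced in 2026 (see \cite{ALPPW26,MIT26}), so we avoid it and compare \NAF{} directly with other problems.
One is \KK{}, the basic problem of Lokshtanov, Marx and Saurabh for running times $k^{\Theta(k)}$ \cite{LMS18}.
Szeider has used its hardness as a hypothesis in its own right; see Molter \cite{Mol26}, who derives lower bounds from $\mathsf{FPT}\neq\mathsf{W[1]}$.
Another is \textsc{Max-$h$-SAT} with no bound on the density.
Exhaustive search has recently been beaten for this problem \cite{ALPPW26,Fis26}, but we know of no subexponential algorithm for it, nor of a $k^{o(k)}$ algorithm for \KK{}.
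Our contributions are the following.

\paragraph{1. Frameworks of small in-degree.} (Section \ref{sec:algo}).
We solve \NAF{} in time $2^{O(k)}\min(k,\ell)^k\,n\log n$, where $\ell$ is the out-degree.
The algorithm applies the independence covering idea of Lokshtanov, Panolan, Saurabh, Sharma and Zehavi \cite{LPSSZ17} to the characterization of \cite{ENRV22}.

\paragraph{2. Lower bounds in terms of the in-degree.} (Section \ref{sec:lower}).
This is our main contribution.
When both degrees are at most $k$, we show that \NAF{} can be solved in time $k^{(c+o(1))k}n^{O(1)}$ if and only if \KK{} can be solved in time $k^{(c+o(1))k}$, for every $c\geq0$.
When only the in-degree is bounded, a faster algorithm has the following consequences.
\begin{center}
\begin{tabular}{lp{0.62\textwidth}}
\hline
Time for \NAF{} & Consequence\\
\hline
$k^{o(k)}n^{O(1)}$ & \KK{} in time $k^{o(k)}$, and \textsc{Max-$h$-SAT} on $\nu$ variables in time $2^{o(\nu)}$ for every $h$\\
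$2^{O(k)}n^{O(1)}$ & $\kappa$-cliques in $N$-vertex graphs in time $2^{O(\kappa^2)}N^{O(\kappa/\log\kappa)}$\\
$2^{o(k)}n^{O(1)}$, effectively & $\mathsf{FPT}=\mathsf{W[1]}$\\
\hline
\end{tabular}
\end{center}
Thus the right dependence is $k^{\Theta(k)}$ as soon as one of the two consequences in the first row is false.

\paragraph{3. Frameworks of bounded out-degree.} (Section \ref{sec:out}).
The problem \NAF{} is \textsf{coNP}-complete for out-degree $3$.
For each fixed bound $\ell\geq3$ on the out-degree, it is subexponential in $k$ if and only if ETH is false.
The proof extends the sparsification lemma of Impagliazzo, Paturi and Zane \cite{IPZ01} to linearly many DNFs of bounded width.

\paragraph{4. Naive-recasting and admissible-closed frameworks.} (Section \ref{sec:closed}).
Both properties always hold for in-degree $1$, and both are \textsf{coNP}-hard to recognize for in-degree $2$.

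\section{Background}

Sets are finite, logarithms are in base $2$, and $[N]=\{1,\dots,N\}$.
For an integer $N$ and a real $0<x\leq N$ we have the standard bound
\begin{equation}\label{eq:binom}
\sum_{i\leq x}\binom Ni\leq(eN/x)^x .
\end{equation}

\paragraph{Argumentation frameworks.}
We keep the notation of \cite{ENRV22}.
A \emph{framework} is a pair $F=\langle\A,\R\rangle$ with $\R\subseteq\A\times\A$, where $(x,y)\in\R$ means that $x$ attacks $y$.
For $S\subseteq\A$, the set $S^+$ collects the arguments attacked by a member of $S$, the set $S^-$ collects those attacking a member of $S$, and $\Gamma(S)=S^+\cup S^-$.
We drop braces for singletons.
The self-attacking arguments form $\SA(F)$.

A set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$, and \emph{admissible} if in addition $S^-\subseteq S^+$.
The maximal conflict-free sets form $\NAIV(F)$ and the maximal admissible sets form $\PREF(F)$.
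The framework is \emph{naive-bijective} if $\NAIV(F)=\PREF(F)$.
Since every admissible set lies in a naive set, this holds if and only if every naive set is admissible.

We put $n=|\A|$.
The \emph{in-degree} of $F$ is $\max_x|x^-|$ and its \emph{out-degree} is $\max_x|x^+|$.
We assume that $n\geq2$ and $\R\neq\emptyset$.

\decproblem{Naive-bijective argumentation framework recognition (\NAF)}{A framework $F$.}{\textit{Does $\NAIV(F)=\PREF(F)$ hold?}}

\begin{example}[Running example]
Let $F_0$ be the framework of Example \ref{ex:school} without the attack $(1,3)$, and $F_1$ the one with it.
We have $\NAIV(F_1)=\PREF(F_1)=\{235,245,146,246\}$, while $F_0$ has the further naive set $13$.
\end{example}

\paragraph{Reference problems.}
\textsc{Clique} asks whether a graph on $N$ vertices has a clique of size $\kappa$.
It has an algorithm of time $f(\kappa)N^{O(1)}$ with $f$ computable if and only if $\mathsf{FPT}=\mathsf{W[1]}$ \cite{CFK15}.
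In \KK{}, the vertices are arranged in $k$ rows of $k$ vertices, and we ask for a clique with one vertex in each row.
\textsc{Max-$h$-SAT} takes a set of clauses with at most $h$ literals over $\nu$ variables, and asks whether some assignment satisfies at least a given number of them.

\paragraph{Hashing.}
A set $X$ \emph{separates} $S$ from $B$ if $S\subseteq X$ and $X\cap B=\emptyset$.
We use three deterministic constructions, for $N\geq2$.
The first is from \cite{CW79} and the others are from \cite{NSS95}; see also \cite[Section~5.6]{CFK15}.
\begin{itemize}\itemsep0em
\item[(H1)] In time $(N+m)^{O(1)}$, one can list maps $[N]\to[m]$ such that any two distinct elements collide under at most a fraction $1/m$ of them.
\item[(H2)] In time $t^{O(1)}N\log N$, one can list $t^{O(1)}\log N$ maps $[N]\to[t^2]$ such that each set of size at most $t$ is mapped injectively by one of them.
\item[(H3)] In time $2^{O(t)}N\log N$, one can list $2^{O(t)}\log N$ subsets of $[N]$ such that, for all disjoint $S,B$ with $|S|+|B|\leq t$, one of them separates $S$ from $B$.
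\end{itemize}

\section{Frameworks of small in-degree}\label{sec:algo}

In this section, we remove $k$ from the exponent of $n$.
We begin with a local description of the frameworks that are not naive-bijective.

\begin{definition}
An attack $(y,x)$ is \emph{critical} if $x\notin\SA(F)$ and $(x,y)\notin\R$.
For such an attack, put
\[
U=\A\setminus(\SA(F)\cup y^-\cup\Gamma(x)),\qquad V_z=\Gamma(z)\cap U\quad\text{for }z\in y^-\setminus\SA(F).
\]
A \emph{witness} for $(y,x)$ is a conflict-free subset of $U$ that meets every $V_z$.
\end{definition}

Note that $x\in U$.
A minimal witness lies in $\bigcup_zV_z$ and has at most $|y^-|$ elements.

\begin{lemma}\label{lem:witness}
If $S$ is a witness for a critical attack $(y,x)$, then $S\cup\{x\}$ is conflict-free and no naive set containing it is admissible.
Conversely, if $F$ is not naive-bijective, then some critical attack has a witness.
\end{lemma}

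\begin{proof}
The set $S\cup\{x\}$ is conflict-free by definition of $U$.
Each $z\in y^-$ attacks itself or is in conflict with a member of $S$.
Hence a naive set containing $S\cup\{x\}$ misses $y^-$, and does not defend $x$ against $y$.

Conversely, let $I$ be naive and not admissible.
There is an attack $(y,x)$ with $x\in I$ and $I\cap y^-=\emptyset$.
It is critical, and $I\subseteq U$.
By maximality, $I$ meets $\Gamma(z)$ for each $z\in y^-\setminus\SA(F)$.
Thus $I$ is a witness.
\end{proof}

\begin{remark}
This is \cite[Theorem~3.1]{ENRV22}, except that nothing is required of the self-attacking members of $y^-$.
The framework with attacks $(y,x),(y,z),(z,y),(z,z)$ shows that this exception is needed.
\end{remark}

\begin{example}[Running example]
The attack $(5,1)$ is critical and $5^-=\{6\}$.
In $F_0$, the set $V_6=\{3\}$ is a witness.
In $F_1$, we have $V_6=\emptyset$.
\end{example}

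The next lemma gives a cover-free family.
Almost optimal families are due to Bshouty and Gabizon \cite{BG15}; a short construction suffices here.

\begin{lemma}\label{lem:cff}
Let $1\leq d\leq r$.
In time $2^{O(r)}d^r\,n\log n$, one can list $2^{O(r)}d^r\log n$ subsets of $[n]$ such that, for all disjoint $S,B$ with $|S|\leq r$ and $|B|\leq rd$, one of them separates $S$ from $B$.
\end{lemma}

\begin{proof}
Put $t=r+rd$.
We list the sets $\{v\mid g(v)\in Y\text{ and }h(g(v))\in T\}$, where
\begin{itemize}\itemsep0em
\item $g:[n]\to[t^2]$ comes from (H2) and $h:[t^2]\to[rd]$ comes from (H1);
\item $Y\subseteq[t^2]$ comes from (H3) with parameter $2r$;
\item $T\subseteq[rd]$ has size at most $r$.
\end{itemize}
By \eqref{eq:binom} there are at most $(ed)^r$ choices of $T$, and the bounds follow.

Given $S$ and $B$, choose $g$ injective on $S\cup B$.
Let $B'$ be the set of those $u\in g(B)$ with $h(u)\in h(g(S))$.
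On average over $h$, we have $|B'|\leq rd\cdot r/(rd)=r$.
Choose $h$ with $|B'|\leq r$, then $Y$ separating $g(S)$ from $B'$, and $T=h(g(S))$.
The resulting set separates $S$ from $B$.
\end{proof}

\begin{theorem}\label{thm:algo}
For frameworks of in-degree $k$ and out-degree $\ell$, the problem \NAF{} can be solved deterministically in time $2^{O(k)}\min(k,\ell)^k\,n\log n$.
\end{theorem}

\begin{proof}
Let $d=\min(k,\ell)$.
Put $B(v)=v^-$ for all $v$ if $k\leq\ell$, and $B(v)=v^+$ for all $v$ otherwise.
For $X\subseteq\A$, the set $X^\circ=\{v\in X\mid B(v)\cap X=\emptyset\}$ is conflict-free, as in \cite[Lemma~1.1]{LPSSZ17}.
For each $X$ listed by Lemma \ref{lem:cff} with $r=k+1$, we extend $X^\circ$ greedily to a naive set and test whether this set is admissible.
Each test takes time $O(kn)$.

If $F$ is naive-bijective, all tests succeed.
Otherwise, Lemma \ref{lem:witness} gives a conflict-free set $S$ of size at most $k+1$ that lies in no admissible naive set.
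The set $\bigcup_{v\in S}B(v)$ is disjoint from $S$ and has at most $rd$ elements, so some listed $X$ separates $S$ from it.
Then $S\subseteq X^\circ$, and the test for $X$ fails.
\end{proof}

\section{Lower bounds in terms of the in-degree}\label{sec:lower}

In this section, we show what it would take to improve the factor $k^k$.
A reduction to \NAF{} has to control every critical attack that it creates.
Making attacks mutual, as in \cite[Theorem~3.2]{ENRV22}, achieves this but can raise the in-degree.
We give each argument a private opponent instead.
The clique below plays the same role as the clique of clauses in the hardness proof for well-covered graphs \cite{CS93}.

\begin{definition}
Let $D$ be a loopless digraph whose vertices are divided into disjoint, possibly empty, parts $P_1,\dots,P_r$ with $r\geq2$.
An \emph{independent transversal} is a set that has one vertex in each part and spans no arc.
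The framework $F(D)$ has two arguments $v,v'$ for each vertex $v$, and arguments $z_1,\dots,z_r$.
Its attacks are the arcs of $D$ together with
\[
\{(v,v'),(v',v)\mid v\text{ a vertex}\}\cup\{(z_i,z_j)\mid i\neq j\}\cup\{(z_i,v)\mid v\in P_i\}.
\]
\end{definition}

\begin{example}[Running example]
Both $F_0$ and $F_1$ have the form $F(D)$, with $P_1=\{1\}$, $P_2=\{3\}$, $z_1=5$ and $z_2=6$.
\end{example}

\begin{lemma}\label{lem:gadget}
The framework $F(D)$ is naive-bijective if and only if $D$ has no independent transversal.
\end{lemma}

\begin{proof}
A naive set containing an independent transversal contains no $z_i$.
It is attacked by $z_1$ and does not attack $z_1$, so it is not admissible.

Now assume that there is no independent transversal, and let $I$ be naive.
Then $I$ misses some $P_i$, so by maximality it contains some $z_j$.
Since $\Gamma(v')=\{v\}$, it also contains $v$ or $v'$ for every vertex $v$.
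Hence $I$ attacks every argument outside $I$, and it is admissible.
\end{proof}

We first bound both degrees.
In this case, \NAF{} and \KK{} reduce to each other with an overhead of only $k^{o(k)}$.

\begin{theorem}\label{thm:equiv}
Let $T\geq1$ be a non-decreasing function.
Consider \NAF{} on frameworks whose in-degree and out-degree are both at most $k$.
\begin{enumerate}\itemsep0em
\item[(i)] If \KK{} can be solved in time $T(k)$, then this problem can be solved in time $2^kT(k)\,n^{O(1)}$.
\item[(ii)] If this problem can be solved in time $T(k)\,n^{O(1)}$, then \KK{} can be solved in time $2^{O(k)}(\log k)^k\,T(k)$.
\end{enumerate}
In particular, for every $c\geq0$, this problem can be solved in time $k^{(c+o(1))k}n^{O(1)}$ if and only if \KK{} can be solved in time $k^{(c+o(1))k}$.
\end{theorem}

\begin{proof}
We begin with (i).
Fix a critical attack $(y,x)$.
There are at most $k$ sets $V_z$, each of size at most $2k$.
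Split each of them into two halves of size at most $k$, and try the at most $2^k$ ways of choosing a non-empty half of each.
Turn every chosen half into a row of length $k$ by repeating elements, and add rows of copies of $x$ until there are $k$ rows.
Join two vertices when their arguments form a conflict-free set.
The attack has a witness if and only if one of these graphs has a clique meeting all rows.
Lemma \ref{lem:witness} gives (i).

We move to (ii), with $k\geq4$.
After complementing the graph, we look for an independent transversal of the rows.
Degrees may be as large as $k^2-1$, and we reduce them by branching.
Put $L=\lceil\log k\rceil$ and $a=\lceil k/L\rceil$, so that $k^a=2^{O(k)}$.
\begin{itemize}\itemsep0em
\item[] \textbf{Step 1.} Try all independent transversals of the first $a$ rows.
Delete these rows and all neighbours of the chosen vertices.
This gives at most $k^a$ branches.
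\item[] \textbf{Step 2.} Cut each other row into $L$ pieces of size at most $a$, and try all ways of keeping one piece per row.
This gives at most $L^k$ branches, each with at most $ka$ vertices.
\item[] \textbf{Step 3.} While some vertex $v$ has degree at least $k-1$, take the first such $v$ and branch: either delete $v$, or delete all its neighbours.
\end{itemize}
In Step 3, a transversal avoiding $v$ survives in the first branch, and an independent transversal containing $v$ survives in the second.
Hence the input has an independent transversal if and only if some leaf has one.

A path in Step 3 has at most $ka$ branchings.
At most $ka/(k-1)\leq2a$ of them take the second option, and their positions determine the leaf.
So Step 3 gives at most $(ka+1)^{2a}=2^{O(k)}$ leaves.
In total, there are $2^{O(k)}(\log k)^k$ leaves.

Each leaf has $r=k-a\geq2$ parts of size at most $a$, and maximum degree at most $k-2$.
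Let $D$ be any orientation of it.
In $F(D)$, the arguments $v$ and $v'$ have both degrees at most $k$, and each $z_i$ has both degrees at most $r-1+a<k$.
Moreover, $F(D)$ has $O(k^2)$ arguments.
By Lemma \ref{lem:gadget}, one call to the algorithm for \NAF{} decides the leaf, which concludes the proof.
\end{proof}

When the out-degree is free, a part may hold exponentially many vertices in $k$.
It can then list all the tuples of a constraint of large arity.

\begin{lemma}\label{lem:csp}
Consider $s\geq1$ variables over a domain of size $d$, and $t\geq1$ constraints.
Assume that each constraint involves at most $w$ variables and is given by the list of its allowed tuples.
In time polynomial in $s,d,t$ and the size of the lists, one can build a framework of in-degree at most $s+t+wd$, without self-attacks, that is naive-bijective if and only if the constraints have no common solution.
\end{lemma}

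\begin{proof}
The digraph $D$ has one part for each variable $\xi$, made of the pairs $(\xi,a)$ with $a$ in the domain.
It has one part for each constraint, made of its allowed tuples.
There is an arc from $(\xi,a)$ to a tuple when this tuple gives $\xi$ a value other than $a$.
Independent transversals correspond to solutions, so Lemma \ref{lem:gadget} applies.
In $F(D)$, a tuple has at most $w(d-1)+2$ attackers, each $z_i$ has $s+t-1$, and every other argument has at most $2$.
\end{proof}

We can now state the lower bounds.
The last two items write vertices as words of logarithmic length, a device that goes back to \cite{ADF95}.

\begin{theorem}\label{thm:lower}
Consider \NAF{} on frameworks of in-degree $k$ without self-attacks.
\begin{enumerate}\itemsep0em
\item[(i)] If it can be solved in time $k^{o(k)}n^{O(1)}$, then \KK{} can be solved in time $k^{o(k)}$, and \textsc{Max-$h$-SAT} can be solved in time $2^{o(\nu)}$ for every fixed $h$.
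\item[(ii)] If it can be solved in time $2^{O(k)}n^{O(1)}$, then \textsc{Clique} can be solved in time $2^{O(\kappa^2)}N^{O(\kappa/\log\kappa)}$.
\item[(iii)] If it can be solved in time $2^{k/g(k)}n^{O(1)}$ for a computable, non-decreasing and unbounded integer function $g\geq1$, then $\mathsf{FPT}=\mathsf{W[1]}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (i).
The first claim follows from Theorem \ref{thm:equiv}(ii), whose proof uses no self-attack.
For the second, take $m\leq(2\nu+1)^h$ clauses over $\nu$ variables, with $\nu$ large.
Constants may depend on $h$.
Put $b=\lfloor(\log\nu)/(2h)\rfloor$ and $d=2^b=\Theta(\nu^{1/(2h)})$.

Pack the Boolean variables, $b$ at a time, into $s_0=\lceil\nu/b\rceil$ variables over a domain of size $d$.
Divide these into $d$ groups of size at most $\lceil s_0/d\rceil$.
There are $t=d^h\leq\sqrt\nu$ sequences of $h$ groups.
Assign each clause to one sequence whose groups cover its variables.

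For $j\in[t]$, introduce a counter $\sigma_j\in\{0,\dots,m\}$, written with $O(1)$ further variables over the same domain, and put $\sigma_0=0$.
The $j$-th constraint says that $\sigma_j-\sigma_{j-1}$ is the number of satisfied clauses assigned to the $j$-th sequence.
The last constraint also says that $\sigma_t$ reaches the required number of clauses.
This system has a solution if and only if the instance is positive.

We have $s=s_0+O(\sqrt\nu)$ and $w\leq hs_0/d+O(1)$.
Each list has at most $d^w=2^{O(\nu/d+\log\nu)}=2^{o(\nu)}$ tuples, and it can be computed in time $2^{o(\nu)}$.
Lemma \ref{lem:csp} gives a framework with $n=2^{o(\nu)}$ and
\[
k\leq s+t+wd=O(\nu/\log\nu).
\]
Hence $k^{o(k)}n^{O(1)}=2^{o(\nu)}$, as required.

We move to (ii) and (iii).
Take a graph on $N$ vertices, an integer $2\leq\kappa\leq N$, and $d\in\{2,\kappa\}$.
Name the vertices by distinct words of length $L=\lceil\log N/\log d\rceil$ over $[d]$.
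Use $\kappa$ blocks of $L$ variables.
For each pair of blocks, add a constraint saying that they name adjacent vertices; it has at most $N^2$ tuples.
Solutions are the ordered $\kappa$-cliques.
Lemma \ref{lem:csp} gives a framework with $n=N^{O(1)}$ and
\[
k\leq\kappa L+\kappa^2+2dL .
\]
For $d=\kappa$, this is $O(\kappa\log N/\log\kappa+\kappa^2)$, which proves (ii).
For $d=2$, it is at most $3\kappa^2L$.
Let $k_0(\kappa)$ be the least integer with $g(k_0(\kappa))\geq\kappa^2$; it is computable.
Then $k/g(k)\leq k_0(\kappa)+3L$.
Thus \textsc{Clique} is solved in time $2^{k_0(\kappa)}N^{O(1)}$, which proves (iii).
\end{proof}

\paragraph{Open problem.}
Does Theorem \ref{thm:equiv}(i) remain true, with $k^{o(k)}$ in place of $2^k$, when the out-degree is unrestricted?

\section{Frameworks of bounded out-degree}\label{sec:out}

In this section, the out-degree is a constant.
We first show that this does not make \NAF{} tractable.

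\begin{proposition}\label{prop:out}
From a 3-CNF with $m$ clauses, one can build in polynomial time a framework of out-degree at most $3$ and in-degree $O(m)$ that is naive-bijective if and only if the formula is unsatisfiable.
Hence \NAF{} is \textsf{coNP}-complete for out-degree at most $3$.
\end{proposition}

\begin{proof}
Replace the occurrences of each variable by new variables, linked by a cycle of implications.
We get $r=O(m)$ clauses of size at most $3$, in which each variable occurs at most three times.
Let $P_i$ be the set of literal occurrences of the $i$-th clause, and join the opposite occurrences of each variable.
This graph is a forest, so it has an orientation $D$ of out-degree at most $1$.
The formula is satisfiable if and only if $D$ has an independent transversal.

The framework has arguments $x,y,z_1,\dots,z_r$, and $v,v'$ for each vertex $v$.
Its attacks are the arcs of $D$ together with
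\[
\{(v,v'),(v',v),(v,z_i)\mid i\in[r],\ v\in P_i\}\cup\{(z_i,y)\mid i\in[r]\}\cup\{(y,y),(y,x)\}.
\]
The degree bounds hold.
A naive set $I$ contains $x$ and one of $v,v'$ for each $v$.
It contains $z_i$ if and only if it misses $P_i$.
So it attacks every argument outside $I\cup\{y\}$, and it fails to be admissible exactly when it meets every $P_i$.
Such an $I$ exists if and only if $D$ has an independent transversal.
Membership in \textsf{coNP} holds because a naive set that is not admissible can be checked in polynomial time.
\end{proof}

We now prove a converse: for bounded out-degree, \NAF{} reduces to 3-SAT on $O(k)$ variables.
Reductions in this direction are studied for other parameterized problems by Kundu \textit{et al.} \cite{KPSXZ26}.
There are two obstacles.
The sets $V_z$ may hold about $k^2$ arguments altogether, and meeting $V_z$ is a disjunction of unbounded length.
The first is removed by hashing in several levels, in the manner of \cite{FKS84}.

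\begin{lemma}\label{lem:hash}
For every $\delta>0$ there is an integer $c$ with the following property.
For $N,t\geq2$, one can list maps $[N]\to[ct]$ in time $2^{\delta t}(N+t)^{O(\log t)}$ such that each set $W$ of size at most $t$ is mapped injectively by one of them.
\end{lemma}

\begin{proof}
Fix a rational $0<\eta\leq1/2$, and put $t_i=\eta^it$.
We build a map in rounds $i=0,1,\dots$, as long as $t_i\geq1$.
Round $i$ has its own $m_i=\lceil t_i/\eta\rceil\leq2t_i/\eta$ cells.
We choose a map from (H1) into these cells, and mark at most $t_{i+1}$ cells.
An element not yet placed is placed in its cell if this cell is unmarked.
The elements left at the end go to one extra cell.
We use at most $4t/\eta+1$ cells.

By \eqref{eq:binom}, round $i$ offers at most $(N+t)^{O(1)}(2e/\eta^2)^{t_{i+1}}$ choices.
The total is at most $(N+t)^{O(\log t)}(2e/\eta^2)^{2\eta t}$, which meets the bound for small $\eta$.

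Assume that at most $t_i$ elements of $W$ enter round $i$.
Some map has at most $t_i^2/(2m_i)\leq t_{i+1}/2$ colliding pairs among them.
Mark the cells where these collisions occur.
The elements of $W$ placed in this round get distinct cells, and at most $t_{i+1}$ are left.
Once $t_i<1$, none is left.
\end{proof}

For the second obstacle, we view a \emph{term} as a set of literals and a \emph{DNF} as a set of terms.
Its \emph{width} is the largest size of a term.
The proof below interleaves the sunflower branching of \cite{IPZ01,CIP06} (Rule 1, with its counting argument) and a branching in the style of Schuler's width reduction \cite{Sch05} (Rule 2).

\begin{lemma}\label{lem:sparse}
For all integers $w\geq0$, $c\geq1$ and every $\delta>0$, there is an integer $q$ with the following property.
Given $M\leq c\nu$ DNFs $f_1,\dots,f_M$ of width at most $w$ over $\nu$ variables, one can list in time $2^{\delta\nu}\nu^{O(1)}$ tuples $(f_1',\dots,f_M')$ such that
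\begin{itemize}\itemsep0em
\item each $f_i'$ consists of at most $q$ terms of $f_i$;
\item for every assignment $a$, some listed tuple has $f_i'(a)=f_i(a)$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $w$; the case $w=0$ is clear.
If $f_i$ contains the empty term, we let $f_i'$ consist of this term.
So assume that all terms are non-empty.
For an integer $\alpha\geq1$ chosen below, define
\[
\beta_1=2,\qquad\theta_j=\alpha\beta_j,\qquad\beta_j=4\theta_{j-1}+2\sum_{i<j}\theta_{j-i}\beta_i\quad(j\geq2).
\]
Put $\beta=\beta_1+\dots+\beta_w$ and $T=\alpha\beta$.
For fixed $w$, the number $\beta$ is a polynomial in $\alpha$.

\medskip\noindent\textit{The procedure.}
We describe a deterministic procedure that asks yes/no questions about an unknown assignment $a$.
We will follow all sequences of answers.
The procedure keeps an antichain $\K$ of non-empty terms of size at most $w$, initially empty.
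To \emph{insert} a term is to add it to $\K$ and delete its proper supersets.
A term is \emph{live} if it contains no member of $\K$.

For a non-empty term $H$ and $|H|<j\leq w$, let $\deg_j(H)$ count the members of $\K$ of size $j$ that contain $H$.
The pair $(H,j)$ is \emph{heavy} if $\deg_j(H)\geq\theta_{j-|H|}$.
All DNFs are initially \emph{open}.
We apply the following rules until neither applies.
\begin{itemize}
\item[] \textbf{Rule 1.} If there is a heavy pair, take one, $(H_0,j_0)$, with $j_0$ minimum and then $|H_0|$ maximum.
Ask whether $H_0$ is true.
If not, insert $H_0$.
If so, insert $K\setminus H_0$ for every $K\in\K$ of size $j_0$ containing $H_0$; call this answer \emph{rare}.

\item[] \textbf{Rule 2.} Otherwise, take an open $f_i$ and greedily select pairwise disjoint live terms of $f_i$, stopping at $T$ terms.
If fewer than $T$ are found, close $f_i$ and record their union $Y_i$.
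If $T$ are found, ask whether one of them is true.
If so, close $f_i$ and let $f_i'$ consist of these terms.
If not, insert them all; call this answer \emph{rare}.
\end{itemize}
The terms inserted in one step are live and pairwise incomparable.
For Rule 1, this is because they have equal size and are proper subsets of members of an antichain.
So $\K$ remains an antichain.

\medskip\noindent\textit{The number of runs.}
We claim that $\deg_j(H)\leq2\theta_{j-|H|}$ at all times, whatever the answers.
Consider a step that inserts terms of size $j$.
Before it, $(H,j)$ is not heavy: either Rule 2 applies, or Rule 1 applies with $j<j_0$.
If the step inserts $H_0$ or pairwise disjoint terms, $\deg_j(H)$ grows by at most $1$.
If it inserts the terms $K\setminus H_0$, then $j=j_0-|H_0|$, and $\deg_j(H)$ can grow only if $H\cap H_0=\emptyset$.
In that case it grows by at most $\deg_{j_0}(H_0\cup H)$, which is less than $\theta_{j-|H|}$ by maximality of $|H_0|$.
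This proves the claim.

Let $N_j$ be the number of insertions of terms of size $j$ up to a given moment.
Singletons are never deleted, so $N_1\leq2\nu$.
For $j\geq2$, the claim shows that $\K$ has at most $2\nu\cdot2\theta_{j-1}$ members of size $j$.
It also shows that inserting a term of size $i<j$ deletes at most $2\theta_{j-i}$ of them.
By induction on $j$,
\[
N_j\leq4\theta_{j-1}\nu+2\sum_{i<j}\theta_{j-i}N_i\leq\beta_j\nu .
\]
Each step inserts a term or closes a DNF, so a run has at most $(\beta+c)\nu$ steps.

A rare answer in Rule 1 inserts at least $\theta_p$ terms of some size $p<w$.
For each $p$, this happens at most $\beta_p\nu/\theta_p=\nu/\alpha$ times.
A rare answer in Rule 2 happens at most $\beta\nu/T=\nu/\alpha$ times.
So a run has at most $w\nu/\alpha$ rare answers, and their positions determine it.
By \eqref{eq:binom}, the number of runs is at most
\[
\bigl(e\alpha(\beta+c)/w\bigr)^{w\nu/\alpha}.
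\]
As $\beta$ is polynomial in $\alpha$, we can choose $\alpha$, independently of $\nu$, so that this is at most $2^{\delta\nu/2}$.

\medskip\noindent\textit{The output.}
At the end of a run, for each recorded $Y_i$ and each literal $\lambda\in Y_i$, form
\[
f_{i,\lambda}=\{K\setminus\{\lambda\}\mid\lambda\in K\in f_i\}.
\]
These are at most $cwT\nu$ DNFs of width at most $w-1$.
Apply the induction hypothesis to them with $\delta/2$, and let $q'$ be its constant.
For each resulting tuple and each recorded $Y_i$, put $f_i'=\{K\cup\{\lambda\}\mid\lambda\in Y_i,\ K\in f_{i,\lambda}'\}$, and output $(f_1',\dots,f_M')$.
The time bound and the first item hold with $q=\max(T,wTq')$.

For the second item, follow the run whose answers are correct for $a$.
Every inserted term is false under $a$, so true terms are always live.
If $f_i(a)=0$, then $f_i'(a)=0$.
If $f_i$ was closed after a question, then $f_i'(a)=1$.
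In the remaining case, $f_i$ has a true term, and this term meets $Y_i$ because the greedy selection was maximal.
So some $\lambda\in Y_i$ is true and has $f_{i,\lambda}(a)=1$.
The tuple that the induction hypothesis provides for $a$ then gives $f_i'(a)=1$, for all such $i$ at once.
\end{proof}

We are ready for the main result of this section.

\begin{theorem}\label{thm:out}
Fix $\ell\geq3$.
The following statements are equivalent.
\begin{enumerate}\itemsep0em
\item[(a)] For every $\varepsilon>0$, \NAF{} can be solved in time $O(2^{\varepsilon k})\,n^{O(1)}$ on frameworks of in-degree $k$ and out-degree at most $\ell$.
\item[(b)] For every $\varepsilon>0$, 3-SAT on $\nu$ variables can be solved in time $O(2^{\varepsilon\nu})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a).
By Proposition \ref{prop:out}, 3-SAT with $m$ clauses can be solved in time $O(2^{\varepsilon m})$ for every $\varepsilon>0$.
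This is equivalent to (b) by \cite{IPZ01}.

Assume (b), and fix $\varepsilon$.
By Lemma \ref{lem:witness}, it suffices to decide whether a given critical attack has a witness.
Let $V=\bigcup_zV_z$, so that $|V|\leq k(k+\ell)$; we may assume $|V|\geq2$.
Apply Lemma \ref{lem:hash} with $t=(\ell+1)k$ and $\delta=\varepsilon/(4\ell+4)$.
It gives $2^{\varepsilon k/4+o(k)}$ maps $h:V\to[\nu]$, where $\nu$ is a constant multiple of $k$ and $\nu\geq k$.
For each $h$, consider the at most $k$ DNFs
\[
f_z=\bigvee_{v\in V_z}\Bigl(\xi_{h(v)}\wedge\bigwedge_{u\in v^+\cap V}\neg\xi_{h(u)}\Bigr)
\]
over the variables $\xi_1,\dots,\xi_\nu$.
They have width at most $\ell+1$.

If an assignment satisfies them all, pick for each $z$ an argument $v_z\in V_z$ whose term is true.
No $v_z$ attacks a $v_{z'}$, since $\xi_{h(v_{z'})}$ would be both true and false.
So these arguments form a witness.
Conversely, let $S$ be a minimal witness.
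The set $S\cup(S^+\cap V)$ has at most $t$ elements, so some $h$ is injective on it.
Setting $\xi_j$ true exactly for $j\in h(S)$ satisfies every $f_z$.

By Lemma \ref{lem:sparse} with $\delta=\varepsilon k/(4\nu)$, a constant, the formula $\bigwedge_zf_z$ is a disjunction of $2^{\varepsilon k/4}k^{O(1)}$ formulas $\bigwedge_zf_z'$, computable within the same bound.
Each of these has size $O(k)$.
Adding one variable per connective turns it into an equisatisfiable 3-CNF on $O(k)$ variables, which (b) decides in time $O(2^{\varepsilon k/4})$.
The total time is $2^{3\varepsilon k/4+o(k)}n^{O(1)}$, which concludes the proof.
\end{proof}

\begin{remark}
Statement (b) is the negation of ETH.
The reductions are deterministic, so after the usual error reduction the theorem also holds for randomized algorithms.
Hence the announced refutation of ETH makes \NAF{} subexponential in $k$ for each fixed out-degree.
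By Theorem \ref{thm:lower}(iii), no effective bound $2^{o(k)}n^{O(1)}$ holds for unrestricted out-degree, unless $\mathsf{FPT}=\mathsf{W[1]}$.
\end{remark}

\section{Naive-recasting and admissible-closed frameworks}\label{sec:closed}

In this section, we turn to the other two classes of \cite{ENRV22}.
A framework $F$ is \emph{admissible-closed} if the intersection of any two admissible sets is admissible.
It is \emph{naive-recasting} if $\PREF(F)=\NAIV(F')$ for some framework $F'$.
The first property implies the second \cite[Theorem~4.1]{ENRV22}.
Without a degree bound, both are \textsf{coNP}-hard to recognize \cite{ENRV22,DDLW15}.
The construction below uses feedback from the output, as in \cite{DT96}, and degree reduction, as Dunne does for acceptance problems \cite{Dun07}.

\begin{theorem}\label{thm:closed}
Every framework of in-degree at most $1$ is admissible-closed and naive-recasting.
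For in-degree at most $2$, recognizing admissible-closed frameworks is \textsf{coNP}-complete and recognizing naive-recasting frameworks is \textsf{coNP}-hard.
\end{theorem}

\begin{proof}
Let the in-degree be at most $1$, and let $S_1,S_2$ be admissible.
If $y$ attacks a member of $S_1\cap S_2$, then both sets contain the only attacker of $y$.
So $S_1\cap S_2$ is admissible.

For hardness, take a 3-CNF $\varphi$ and new variables $p_1,p_2,p_3$, and let $\psi=\varphi\wedge(\neg p_1\vee\neg p_2\vee\neg p_3)$.
Write $\psi$ as a circuit over the literals, with output $t$, binary OR gates, and unary or binary AND gates.
By adding unary gates, we may assume that each input of an OR gate is an AND gate.
The literals and gates are arguments, called \emph{nodes}.
We add the following arguments and attacks.
\begin{itemize}\itemsep0em
\item Each node $a$ attacks a new self-attacking argument $q_a$.
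\item Each literal is attacked by its opposite and by $q_t$.
\item Each AND gate is attacked by $q_a$ for each of its inputs $a$.
\item Each OR gate $g$ is attacked by a new argument $o_g$, which is attacked by the inputs of $g$.
\end{itemize}
The in-degree is at most $2$.
For every model of $\psi$, the true nodes form an admissible set.

Conversely, let $S\neq\emptyset$ be admissible.
It contains no $q_a$.
It contains no $o_g$ either, since $o_g$ is attacked by an AND gate whose attackers all have the form $q_a$.
An AND gate in $S$ has all its inputs in $S$, and an OR gate in $S$ has at least one.
So $S$ contains a literal, and therefore $t$.
The literals of $S$ are consistent, and every assignment making them true makes all nodes of $S$ true.
Such an assignment is thus a model of $\psi$.

If $\varphi$ is unsatisfiable, the only admissible set is $\emptyset$, and both properties hold.
Otherwise, any two of $p_1,p_2,p_3$ lie in a common preferred extension, but all three do not.
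This cannot happen for the naive sets of any framework, so both properties fail.
Finally, two admissible sets whose intersection is not admissible certify that a framework is not admissible-closed.
\end{proof}

\section{Conclusion and further works}

We have measured how far the tractability of \NAF{} for bounded in-degree can be pushed.
The time $n^{O(k)}$ drops to $2^{O(k)}k^k\,n\log n$.
The factor $k^{\Theta(k)}$ is optimal unless both \KK{} and \textsc{Max-$h$-SAT} have much faster algorithms than those we know.
When both degrees are at most $k$, the hardness of \KK{} is necessary as well as sufficient for such a lower bound.
Unless $\mathsf{P}=\mathsf{NP}$, polynomial time extends neither to out-degree $3$, nor to the two other recognition problems with in-degree $2$.

Two gaps remain, besides the open problem of Section \ref{sec:lower}.
Under $\mathsf{FPT}\neq\mathsf{W[1]}$ alone, our upper and lower bounds differ by a factor $\log k$ in the exponent.
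Also, we do not know whether \NAF{} can be solved in polynomial time for out-degree $2$.

\begin{thebibliography}{ALPPW26}

\bibitem[ADF95]{ADF95}
K.~A. Abrahamson, R.~G. Downey, and M.~R. Fellows.
Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues.
{\em Annals of Pure and Applied Logic}, 73(3):235--276, 1995.

\bibitem[ALPPW26]{ALPPW26}
J.~Alman, B.~Li, N.~Pant, K.~Pratt, and R.~Williams.
Finding hypercliques faster than brute force.
arXiv:2611.05082, 2026.

\bibitem[BG15]{BG15}
N.~H. Bshouty and A.~Gabizon.
Almost optimal cover-free families.
arXiv:1507.07368, 2015.

\bibitem[CFK$^+$15]{CFK15}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
{\em Parameterized Algorithms}.
Springer, 2015.

\bibitem[CIP06]{CIP06}
C.~Calabro, R.~Impagliazzo, and R.~Paturi.
A duality between clause width and clause density for SAT.
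In {\em CCC}, pages 252--260, 2006.

\bibitem[CS93]{CS93}
V.~Chv\'atal and P.~J. Slater.
A note on well-covered graphs.
{\em Annals of Discrete Mathematics}, 55:179--181, 1993.

\bibitem[CW79]{CW79}
J.~L. Carter and M.~N. Wegman.
Universal classes of hash functions.
{\em Journal of Computer and System Sciences}, 18(2):143--154, 1979.

\bibitem[DDLW15]{DDLW15}
P.~E. Dunne, W.~Dvo\v{r}\'ak, T.~Linsbichler, and S.~Woltran.
Characteristics of multiple viewpoints in abstract argumentation.
{\em Artificial Intelligence}, 228:153--178, 2015.

\bibitem[DT96]{DT96}
Y.~Dimopoulos and A.~Torres.
Graph theoretical structures in logic programs and default theories.
{\em Theoretical Computer Science}, 170(1-2):209--244, 1996.

\bibitem[Dun95]{Dun95}
P.~M. Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
{\em Artificial Intelligence}, 77(2):321--357, 1995.

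\bibitem[Dun07]{Dun07}
P.~E. Dunne.
Computational properties of argument systems satisfying graph-theoretic constraints.
{\em Artificial Intelligence}, 171(10-15):701--729, 2007.

\bibitem[ENRV22]{ENRV22}
M.~Elaroussi, L.~Nourine, M.~S. Radjef, and S.~Vilmin.
On the preferred extensions of argumentation frameworks: bijections with naive sets.
arXiv:2202.05506, 2022.

\bibitem[Fis26]{Fis26}
N.~Fischer.
The hyperclique hypothesis is false.
arXiv:2611.03880, 2026.

\bibitem[FKS84]{FKS84}
M.~L. Fredman, J.~Koml\'os, and E.~Szemer\'edi.
Storing a sparse table with $O(1)$ worst case access time.
{\em Journal of the ACM}, 31(3):538--544, 1984.

\bibitem[IPZ01]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
{\em Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem[JYP88]{JYP88}
D.~S. Johnson, M.~Yannakakis, and C.~H. Papadimitriou.
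On generating all maximal independent sets.
{\em Information Processing Letters}, 27(3):119--123, 1988.

\bibitem[KPSXZ26]{KPSXZ26}
M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue, and M.~Zehavi.
After ETH: Foundations of subexponential parameterized algorithms.
arXiv:2612.03668, 2026.

\bibitem[LMS18]{LMS18}
D.~Lokshtanov, D.~Marx, and S.~Saurabh.
Slightly superexponential parameterized problems.
{\em SIAM Journal on Computing}, 47(3):675--702, 2018.

\bibitem[LPSSZ17]{LPSSZ17}
D.~Lokshtanov, F.~Panolan, S.~Saurabh, R.~Sharma, and M.~Zehavi.
Covering small independent sets and separators with applications to parameterized algorithms.
arXiv:1705.01414, 2017.

\bibitem[MIT26]{MIT26}
MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch.
ETH is dead, long live SH.
arXiv:2611.02650, 2026.

\bibitem[Mol26]{Mol26}
H.~Molter.
Running-time lower bounds under FPT $\neq$ W[1].
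arXiv:2611.26080, 2026.

\bibitem[NSS95]{NSS95}
M.~Naor, L.~J. Schulman, and A.~Srinivasan.
Splitters and near-optimal derandomization.
In {\em FOCS}, pages 182--191, 1995.

\bibitem[Sch05]{Sch05}
R.~Schuler.
An algorithm for the satisfiability problem of formulas in conjunctive normal form.
{\em Journal of Algorithms}, 54(1):40--44, 2005.

\end{thebibliography}

\end{document}
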